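# Optimal Censoring for Contextual Top-$m_c$ Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the top-$m_c$ designs in each of finitely many contexts when a replication unfolds in costly stages and may be aborted, suspended or resumed. Life testing with chosen censoring times is the leading example. The law of a replication is completely unknown. We determine the smallest expected cost of selecting correctly with probability $1-\delta$, exactly to first order as $\delta\to0$, and give one policy that attains it on every instance. We then solve for the censoring rule, up to an explicit factor in cost that tends to one on hard instances. The probability that a replication is still running should be proportional to the square root of the running minimum of a Gittins index, whose reward is resolved variance. For life tests with increasing failure rates, censoring saves at most a quarter of the cost on hard instances, and this bound is sharp. With decreasing failure rates, it can reduce the cost by an arbitrarily large factor.

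## 1. Introduction.

Ranking and selection (R&S) asks how to spend a testing budget so as to find the best of finitely many designs. Most of its theory treats a replication as indivisible, but a real replication takes time and reveals its outcome gradually. A component on a test bench has survived so far, or a simulated queue is halfway through its day. The experimenter therefore decides both which design to run and how long to run it.

Shi, Peng, and Zhang [25] bring such data into contextual R&S. In their second example, a manufacturer seeks the most durable production processes within each production standard, using life tests that end at a censoring time. They fix that time, charge one unit for every test, and assume Weibull lifetimes. Their example raises the question that we answer. If the experimenter pays for time, controls the censoring, and trusts no parametric family, how cheaply can the best designs be identified, and which tests should be cut short?

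A replication that is stopped early is cheap, but it leaves part of the law unobserved, and no model is available to fill the gap. Short and long replications must therefore be mixed. The possible experiments are all the stopping rules for a replication, and the nuisance parameter is its entire law. Both sides of the usual maximin problem are thus infinite-dimensional.

We make three contributions.

1. We find the optimal rate $\Gamma^*$ (Theorem 1). Any policy with error probability at most $\delta$ needs an expected cost of about $\ln(1/\delta)/\Gamma^*$, even if it interleaves and resumes replications. A policy that never resumes one attains this cost, for arbitrary laws, contexts and $m_c$.
2. We identify the censoring rule (Theorem 2). It is an index rule computed separately for each design. It reduces the problem to Gaussian selection with explicit effective variances, with an error bound that does not depend on the number of stages or on the space of observations.
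3. We quantify the value of censoring in life tests (Theorem 3). On hard instances, the largest gain under increasing failure rates is a factor of exactly $4/3$. Within the Weibull family, the gain is unbounded as the shape parameter tends to zero.

### 1.1. Related work.

Maximin information rates go back to Chernoff [4]. In R&S they appear as the static rate of Glynn and Juneja [9], the fixed-precision complexity of Garivier and Kaufmann [7], and the posterior rate of Russo [24], which [25] extends to contexts and nuisance parameters. Agrawal et al. [1] and Jourdan et al. [14] treat nonparametric laws with complete observations. Degenne and Serré [5] develop a general theory of optimal identification rates using e-processes.

Theorem 1 follows the pattern of this literature, in which a change of measure [16] is matched by a test martingale. Its duality argument builds on ideas of Honda and Takemura [12] and Grünwald et al. [11]. What we add is the optimization over stopping rules with random costs. Our criterion is a guaranteed error level. It should not be confused with the fixed-budget error exponent of an adaptive policy, which behaves differently [19].

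Several papers account for the duration of experiments. Jia [13] allocates a time budget among replications of random length. Chen et al. [3] select designs from censored life tests under a parametric Bayesian model. Algorithm configuration procedures [10, 17] and Hyperband [18] cap runs adaptively, with guarantees that leave constant or logarithmic factors. Poiani et al. [20] obtain an exact complexity for multi-fidelity selection, with finitely many fidelities, parametric observations and known bias bounds. To our knowledge, neither the exact complexity nor the optimal rule was known for nonparametric replications that can be stopped on the basis of their own progress.

The closest antecedents of Theorem 2 concern estimation. Rhee and Glynn [22] optimize a random truncation level that is independent of the run. Prangle [21] derives a square-root continuation probability at a checkpoint. Our proof uses an augmented inverse-probability estimator in the sense of Robins et al. [23]. It also uses the index of Gittins [8] and the known link between monotone control and optimal stopping [2, 15]. Theorem 2 shows that the resulting rule is nearly optimal among all selection policies, whatever estimator they use.

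Section 2 states the problem, and Section 3 presents the policy. Section 4 gives the main results, Section 5 gives two extensions, and Section 6 concludes. Longer proofs are in the appendices.

## 2. Problem definition.

The finite set of designs $\mathcal D$ is a disjoint union of sets $\mathcal D_c$, one for each context $c$, and $1\le m_c<|\mathcal D_c|$. A replication of design $d$ is a random sequence $\omega=(\omega_1,\dots,\omega_n)\in\Omega$ with unknown law $P_d$. Replications are independent, and their stages must be executed in order. Executing stage $k$ reveals $\omega_k$ and costs $\kappa_k(\omega_1,\dots,\omega_k)$.

The output of a replication is $U(\omega)$. We write $\mu(Q)=\mathbb E_QU$, and the performance of design $d$ is $\mu_d=\mu(P_d)$. Let $\Omega_k$ be the set of possible first $k$ coordinates and $\mathcal F_k$ the $\sigma$-field they generate, with $\mathcal F_0$ trivial.

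An *answer* selects $m_c$ designs in each context. Its *pairs* are the ordered pairs $(d,d')$ in a common context with $d$ selected and $d'$ not selected. An instance $\mathbf P=(P_d)$ has a *unique answer* if some answer satisfies $\mu_d>\mu_{d'}$ for all its pairs. We call these the *true pairs*.

**Example 1 (Life tests).** Scale the service horizon to one, and let $Y\in[0,1]$ be the lifetime truncated at that horizon. Fix checkpoints $0=t_0<\dots<t_n=1$, and set $\omega_k=\min(Y,t_k)$ and $U=Y$. A test costs $\underline\kappa$ for the unit, plus its time on the bench. Thus $\kappa_1=\underline\kappa+\omega_1$ and $\kappa_k=\omega_k-\omega_{k-1}$ for $k\ge2$. The performance is the restricted mean life.

**Example 2 (Monitored runs).** Let $\omega_k$ record the $k$th period of a terminating simulation, the $k$th degradation reading of a component, or the $k$th checkpoint of a training run. No Markov property is assumed, and the relation between early signals and the output is unknown.

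### 2.1. Assumptions.

**Assumption 1.**

1. $\Omega$ is a compact subset of a product of $n$ metric spaces, and $U:\Omega\to[0,1]$ is continuous.
2. The costs are nonnegative Borel functions with $\kappa_1\ge\underline\kappa>0$ and $\sum_k\kappa_k\le\bar\kappa<\infty$.

The experimenter knows $\Omega$, $U$ and the cost functions. Each $P_d$ may be any Borel law on $\Omega$.

### 2.2. Policies and plans.

At each step, a policy starts a new replication, executes the next stage of any unfinished replication, or stops and returns an answer. It may use the whole history and independent randomness. Let $T$ be its total cost. It *errs* if it returns an answer having a pair with $\mu_d<\mu_{d'}$. It is *$\delta$-correct* if it errs with probability at most $\delta$ on every instance.

The following object replaces the sampling ratio of a design. A *plan* is a sequence $g_1\ge\dots\ge g_n\ge0$ of functions on $\Omega$, where $g_k$ is $\mathcal F_{k-1}$-measurable. The constant $g_1$ is the intensity with which replications are started, and $g_{k+1}/g_k$ is the probability of continuing after stage $k$. Constant plans never censor.

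Put $g_{n+1}=0$ and $\nu_k=g_k-g_{k+1}$, the intensity of stopping after stage $k$. The cost of a plan is
$$B(g;P)=\mathbb E_P\sum_k g_k\kappa_k .$$
We omit $P$ when the design is clear.

## 3. Certified censored sampling.

The policy accumulates evidence for each pair through scores that remain valid under every law.

A *certificate* $s$ specifies an answer and continuous plans $(g_d)$ with $\sum_dg_{d,1}=1$. For each pair $(d,d')$ of the answer, it also specifies continuous functions $\varphi_k,\varphi'_k$ on $\Omega_k$, a number $\lambda\ge0$, and reals $\beta,\beta'$. These must satisfy, at every point of $\Omega$,
$$
\sum_k\nu_{d,k}(e^{\varphi_k}-1)\le\lambda U-\beta,\qquad
\sum_k\nu_{d',k}(e^{\varphi'_k}-1)\le-\lambda U-\beta'. \tag{1}
$$

In one *round* of $s$, we draw a design $i$ with probability $g_{i,1}$ and run one replication under the plan $g_i$. If $\tau$ is the last stage executed, the pair receives the score
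$$Z^{d,d'}=\beta+\beta'+\varphi_\tau\mathbf 1\{i=d\}+\varphi'_\tau\mathbf 1\{i=d'\}.$$

**Lemma 1.** On every instance, $\mathbb E\exp(Z^{d,d'})\le\exp\{\lambda(\mu_d-\mu_{d'})\}$.

*Proof.* By (1), the expectation is at most $e^{\beta+\beta'}\{1+\lambda(\mu_d-\mu_{d'})-\beta-\beta'\}$. Apply $1+x\le e^x$. ∎

The *rate* of a certificate is its smallest mean score per unit cost:
$$\rho(s;\mathbf P)=\frac{\min_{(d,d')}\mathbb E_{\mathbf P}Z^{d,d'}}{\sum_dB(g_d;P_d)}.$$
Certificates form a separable metric space under uniform convergence of their components. Fix a dense sequence $s_1,s_2,\dots$, where all scores of $s_1$ are zero. This sequence does not depend on the instance.

> **Algorithm 1. Certified Censored Sampling (CCS).**
>
> Set $W^{d,d'}=0$ for all ordered pairs in a common context. For $t=1,2,\dots$:
>
> 1. Run complete pilot replications until each design has $\lceil\sqrt t\rceil$ of them. Let $\hat{\mathbf P}$ be their empirical laws.
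> 2. Among those of $s_1,\dots,s_t$ whose scores are bounded in absolute value by $t^{1/8}$, choose one maximizing $\rho(s;\hat{\mathbf P})$.
> 3. Play one round of it, and add $Z^{d,d'}$ to $W^{d,d'}$ for each of its pairs.
> 4. If some answer has $W^{d,d'}\ge\ln(|\mathcal D|^2/\delta)$ for all its pairs, stop and return it.

**Remark 1.** For finite $\Omega$, Step 2 can instead maximize, to within $1/t$, over all certificates with $|\varphi_k|,|\varphi'_k|,|\beta+\beta'|\le t^{1/8}/2$. The analysis is unchanged, because every mean score is estimated to within $t^{1/8}\sum_d\|\hat P_d-P_d\|_1$. Only the empirical answer can have a positive estimated rate. In the variables $\nu_k$ and $a_k=\nu_ke^{\varphi_k}$, the constraints and the cost are linear, and $\nu_k\ln(a_k/\nu_k)$ is concave. The step is then a concave-over-linear program of size polynomial in $n$, $|\Omega|$ and $|\mathcal D|$.

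## 4. Asymptotics.

### 4.1. The optimal rate.

For a plan $g$ and a law $Q$, let $Q^g$ be the measure on the disjoint union of $\Omega_1,\dots,\Omega_n$ whose $k$th part has density $\nu_k$ with respect to the marginal of $Q$. It has mass $g_1$ and describes the censored observation.

Call $Q$ *admissible* for $P$ if $Q\ge\eta P$ for some $\eta>0$. For such $Q$, let $L_k$ be the density of $P$ with respect to $Q$ on $\mathcal F_k$, and define
$$I(g;P,Q)=\mathrm{KL}(P^g\Vert Q^g)=\sum_k\mathbb E_P[\nu_k\ln L_k].$$
This quantity is nonnegative, linear in $g$ and convex in $Q$.

For a true pair, take the following infimum over admissible laws:
$$G_{d,d'}(g_d,g_{d'})=\inf\big\{I(g_d;P_d,Q)+I(g_{d'};P_{d'},Q'):\ \mu(Q)<\mu(Q')\big\}.$$
The optimal rate is
$$\Gamma^*=\sup\Big\{\min_{(d,d')\text{ true}}G_{d,d'}(g_d,g_{d'}):\ \sum_dB(g_d)\le1\Big\}. \tag{2}$$
With one stage of unit cost, (2) is the allocation problem of [25] with the parametric family replaced by all laws.

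**Theorem 1.** Under Assumption 1, every instance with a unique answer has $0<\Gamma^*<\infty$, and the following hold.

(a) For $\delta<1/2$, every $\delta$-correct policy satisfies
$$\mathbb ET\ge\frac{1}{\Gamma^*}\ln\frac1{2.4\,\delta}.$$

(b) CCS is $\delta$-correct, and its cost $T_\delta$ satisfies
$$\lim_{\delta\to0}\frac{\mathbb ET_\delta}{\ln(1/\delta)}=\frac1{\Gamma^*},\qquad
\limsup_{\delta\to0}\frac{T_\delta}{\ln(1/\delta)}\le\frac1{\Gamma^*}\quad\text{a.s.}$$

The sampling decisions of CCS do not depend on $\delta$. Hence, with a budget $T$, it almost surely certifies its answer at an error level of at most $e^{-\Gamma^*T+o(T)}$. The theorem also shows that suspending and resuming replications brings no first-order gain.

The proof has three steps. First, every policy induces plans with the same expected cost and information. Second, certificates lose none of this information, as the next lemma states. Third, the pilot replications find a nearly optimal certificate at negligible cost.

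**Lemma 2.** For every instance with a unique answer, $\sup_j\rho(s_j;\mathbf P)=\Gamma^*$.

### 4.2. Characterizing the censoring rule.

Fix a law $P$ with $\operatorname{Var}U>0$. Using regular conditional distributions, set
$$V_k=\mathbb E[U\mid\mathcal F_k],\qquad v_k=\mathbb E[(V_k-V_{k-1})^2\mid\mathcal F_{k-1}],\qquad b_k=\mathbb E[\kappa_k\mid\mathcal F_{k-1}].$$
Thus $v_k$ is the variance that stage $k$ is expected to resolve, and $b_k$ is its expected cost. For a price $r>0$, put $J_{n+1}(r)=0$ and define
$$J_k(r)=v_k-rb_k+\mathbb E[J_{k+1}(r)^+\mid\mathcal F_{k-1}],\qquad\gamma_k=\sup\{r>0:J_k(r)>0\},$$
with $\sup\emptyset=0$. The Gittins index $\gamma_k$ is the best ratio of expected resolved variance to expected cost among all rules that execute stage $k$ and stop then or later.

The *index plan* and the *effective standard deviation* are
$$g_k^*=\sqrt{\min_{j\le k}\gamma_j},\qquad\sigma=\mathbb E\sum_k\kappa_k\sqrt{\min_{j\le k}\gamma_j}. \tag{3}$$
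For comparison, let $(\sigma^{\rm full})^2=\operatorname{Var}U\cdot\mathbb E\sum_k\kappa_k$. Finally, let $\mathcal V(g)=\mathbb E\sum_kv_k/g_k$, with $0/0=0$.

**Proposition 1.**

(a) We have $\mathcal V(g^*)=B(g^*)=\sigma$, and $\mathcal V(g)B(g)\ge\sigma^2$ for every nonzero plan. Moreover, $\underline\kappa\operatorname{Var}U\le\sigma^2\le(\sigma^{\rm full})^2$.

(b) The equality $\sigma=\sigma^{\rm full}$ holds if and only if $\tau=n$ maximizes $\operatorname{Var}(V_\tau)/\mathbb E\sum_{k\le\tau}\kappa_k$ over stopping times $\tau\in\{1,\dots,n\}$.

Let $\sigma_d$ be the effective standard deviation of design $d$. A Gaussian problem with unit costs and variances $\sigma_d^2$ has the rate
$$\Gamma^{N}=\max_{w\ge0,\ \sum_dw_d=1}\ \min_{(d,d')\text{ true}}\frac{(\mu_d-\mu_{d'})^2}{2(\sigma_d^2/w_d+\sigma_{d'}^2/w_{d'})}. \tag{4}$$

**Theorem 2.** Under Assumption 1, consider an instance with a unique answer and positive output variances. Suppose that
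$$\varepsilon:=\Big(2\bar\kappa^2\,\Gamma^N\sum_d\sigma_d^{-2}\Big)^{1/4}<1.$$
Then
$$(1-\varepsilon)^2\,\Gamma^N\le\Gamma^*\le(1-\varepsilon)^{-2}\,\Gamma^N. \tag{5}$$
The lower bound is achieved by spending a fraction $1-\varepsilon$ of the budget on the index plans, in the proportions that solve (4), and at most $\varepsilon$ on complete replications.

Let $\Gamma^{\rm full}$ be the value of (2) over constant plans. Then (5) also holds for $\Gamma^{\rm full}$, with $\sigma_d^{\rm full}$ replacing $\sigma_d$ in $\Gamma^N$ and $\varepsilon$.

We call an instance *hard* when $\varepsilon$ is small. For a fixed set of designs with output variances bounded below, $\varepsilon\to0$ as soon as the gap of one true pair tends to zero.

On hard instances the two decisions separate. The gaps determine how much budget each design receives, while its censoring rule depends only on its own law. The index is also unchanged when $U$ is replaced by $1-U$. It is therefore the lack of cheaply resolvable uncertainty that makes a run worth aborting, whether the run looks good or bad.

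### 4.3. The value of censoring in life tests.

In Example 1, suppose that $Y$ has a failure rate $h$ on $[0,1)$. Let $S(t)=\exp(-\int_0^th)$ and $R(t)=\int_t^1S$. For a surviving unit, a plan is a nonincreasing step function $g(t)$ of age, equal to $g_k$ on $(t_{k-1},t_k]$. Appendix D shows that
$$\mathcal V(g)=\int_0^1\frac{R(t)^2h(t)}{S(t)g(t)}\,dt,\qquad B(g)=\underline\kappa\,g_1+\int_0^1S(t)g(t)\,dt. \tag{6}$$
Ignoring the unit cost and the constraints on $g$, the product is minimized by $g\propto(R/S)\sqrt h$. This is the mean residual life times the square root of the failure rate. The index plan corrects this formula for the unit cost, the checkpoints and monotonicity.

**Theorem 3.** Consider Example 1 under the hypotheses of Theorem 2.

(a) If every design has a nondecreasing failure rate, then $\sigma_d^2\ge\frac34(\sigma_d^{\rm full})^2$ for all $d$, and
$$\Gamma^*/\Gamma^{\rm full}\le\tfrac43(1-\varepsilon)^{-4}.$$

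(b) Let $0<\xi\le1$ and
$$A<\frac{(\xi+1)(\xi+3)^2}{8\xi(\xi+2)}.$$
There are checkpoints, a unit cost, and instances with two Weibull designs of shape $\xi$, for which $\varepsilon$ is arbitrarily small and $\Gamma^*/\Gamma^{\rm full}>A$.

The expression in (b) equals $4/3$ at $\xi=1$, so the constant in (a) is sharp. It diverges as $\xi\to0$.

**Remark 2.** These gains require a mixture of censoring times. Suppose that a top design $d$ is always censored at $t_k<1$, and that $\mathbb E(Y_d-t_k)^+>\mu_d-\mu_{d'}$ for a true pair. Moving almost all surviving mass to $t_k$ reverses the pair without changing the observations. Hence $G_{d,d'}=0$.

## 5. Extensions.

### 5.1. Arbitrary censoring times.

Consider life tests without checkpoints, in which each step runs a new or suspended unit up to any chosen age. Let $\Gamma_j^*$ be the rate for equally spaced checkpoints with spacing $2^{-j}$, and let $\Gamma_\infty^*=\sup_j\Gamma_j^*$.

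**Corollary 1.** Theorem 1 holds in this model with the rate $\Gamma_\infty^*$, provided that the list used by CCS contains a dense sequence of certificates for each $j$.

*Proof.* A policy can be emulated on the $j$th grid by running each unit to the first checkpoint strictly beyond the requested age, or to age one. This adds at most $2^{-j}$ per unit, so it multiplies the cost by at most $1+2^{-j}/\underline\kappa$. Apply Theorem 1(a) and let $j\to\infty$.

Appendix A gives $\Gamma_\infty^*\le\ln3/\underline\kappa$. A complete pilot replication reveals $Y$ and therefore serves all grids. By Lemma 2, the rates in the merged list have supremum $\Gamma_\infty^*$, so the proof of Theorem 1(b) applies. ∎

### 5.2. An exact recursion for two designs.

For two designs, the rate can be computed at any gap. For continuous $f$ on $\Omega$, let
$$\Phi(g;P,f)=\inf_{Q\text{ admissible}}\{I(g;P,Q)+\mathbb E_Qf\},\qquad
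H_r(P,f)=\sup_g\{\Phi(g;P,f)-rB(g;P)\}.$$

**Proposition 2.** For two designs with $\mu_1>\mu_2$ and any $r>0$,
$$\Gamma^*>r\iff H_r(P_1,U)+H_r(P_2,-U)>0.$$
Suppose that $\Omega$ is finite and $P$ has full support, and view the partial histories as a tree. At a leaf $x$, set $\phi_x(y)=f(x)$. At any other node $x$, let $p$ be the law of the next node and $b_x$ the expected cost of the next stage. Set
$$\phi_x(y)=\sup_{0\le z\le y}\ \inf_q\Big\{z\big[\mathrm{KL}(p\Vert q)-rb_x\big]+\sum_iq_i\,\phi_i(zp_i/q_i)\Big\},$$
where $q$ ranges over positive probability vectors on the children of $x$. Then $H_r(P,f)=\sup_{y\ge0}\phi_{\rm root}(y)$.

## 6. Conclusion.

We determined the first-order cost of contextual top-$m_c$ selection when replications can be censored at will and their laws are unknown. On hard instances, an index rule is nearly optimal and the problem reduces to Gaussian selection. In life tests, the gain from censoring is modest when units wear out and can be arbitrarily large when failures come early.

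The results have limits. The output is bounded, so they cover restricted mean life but not the extrapolated Weibull mean of [25]. The guarantee on the cost of CCS is asymptotic, and we make no claim of computational efficiency for general $\Omega$. A Thompson sampling rule that learns the optimal censoring without solving a program would be a natural next step.

## Appendix A. The lower bound and duality.

We use two standard results. The first is the Donsker–Varadhan formula [6], in the following equivalent form. For finite measures $\alpha,\alpha'$ of equal mass on a compact metric space,
$$\mathrm{KL}(\alpha\Vert\alpha')=\sup_\varphi\Big\{\int\varphi\,d\alpha-\int(e^\varphi-1)\,d\alpha'\Big\}. \tag{7}$$
The supremum is the same over continuous functions and over bounded Borel functions.

The second is Sion's theorem [26]. On a product of convex sets, one of which is compact, supremum and infimum commute for a function that is concave and upper semicontinuous in the maximizing variable, and convex and lower semicontinuous in the other.

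If $Q\ge\eta P$, then $L_k\le1/\eta$ and $\mathbb E_P[1/L_k]\le1$. Since $x^2\le2e^x$ for $x\ge0$,
$$\|\ln L_k\|_{L^2(P)}\le\ln(1/\eta)+\sqrt2. \tag{8}$$
For any law $Q$, the mixture $Q_\eta=(1-\eta)Q+\eta P$ is admissible. Convexity gives
$$I(g;P,Q_\eta)+\mathbb E_{Q_\eta}f\le\mathrm{KL}(P^g\Vert Q^g)+\mathbb E_Qf+2\eta\|f\|_\infty. \tag{9}$$

**Proof that $0<\Gamma^*<\infty$.** Constant plans and Pinsker's inequality give $\Gamma^*>0$. For a true pair, the laws
$$Q=\tfrac13P_d+\tfrac23P_{d'},\qquad Q'=\tfrac13P_{d'}+\tfrac23P_d \tag{10}$$
are admissible and satisfy $\mu(Q)<\mu(Q')$. They give $G_{d,d'}\le(g_{d,1}+g_{d',1})\ln3$. Hence $\Gamma^*\le\ln3/\underline\kappa$. ∎

**Proof of Theorem 1(a).** We may assume $\mathbb ET<\infty$, so the policy stops almost surely. Generate in advance independent complete replications $\omega^{d,i}\sim P_d$. Let $\tau_{d,i}\in\{0,\dots,n\}$ be the number of stages of $\omega^{d,i}$ that the policy eventually executes.

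With all other randomness fixed, the event $\{\tau_{d,i}\ge k\}$ depends only on the first $k-1$ coordinates of $\omega^{d,i}$. Therefore
$$g_{d,k}(\omega)=\sum_i\mathbb P(\tau_{d,i}\ge k\mid\omega^{d,i}=\omega)$$
defines a plan, with $g_{d,1}\le\mathbb ET/\underline\kappa$. Fubini's theorem gives $\mathbb ET=\sum_dB(g_d)$.

Take a true pair and replace its laws by admissible $Q,Q'$ with $\mu(Q)<\mu(Q')$. Each executed stage of these two designs multiplies the likelihood ratio of the history by the corresponding $L_k/L_{k-1}$, where $L_0=1$. The final log-likelihood ratio is thus
$$\sum_{e\in\{d,d'\}}\sum_i\ln L_{e,\tau_{e,i}}(\omega^{e,i}).$$
By (8) and Fubini's theorem, its mean is $I(g_d;P_d,Q)+I(g_{d'};P_{d'},Q')$.

The true answer is returned with probability at least $1-\delta$ under $\mathbf P$, and at most $\delta$ under the modified instance. By data processing, as in [16, Lemma 1], the mean above is at least
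$$(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\ln\frac1{2.4\,\delta}.$$
So $G_{d,d'}\ge\ln(1/(2.4\delta))$ for every true pair. By homogeneity of (2), $\min G_{d,d'}\le\Gamma^*\,\mathbb ET$. ∎

**Proof of Lemma 2.** By (1) and (7), the mean score of a true pair is at most $G_{d,d'}$. By Lemma 1 and Jensen's inequality, a certificate with a false answer has a nonpositive rate. Hence $\rho\le\Gamma^*$.

For the converse, fix $0<\Gamma<\Gamma^*$ and plans with $G_{d,d'}>\Gamma\sum_eB(g_e)$ for all true pairs. We use $\Phi$ from Section 5.2.

*Step 1: Multipliers.* Fix a true pair. Consider the points $(x,y)$ such that, for some admissible $Q,Q'$,
$$x\ge\mu(Q)-\mu(Q'),\qquad y\ge I(g_d;P_d,Q)+I(g_{d'};P_{d'},Q').$$
They form a convex set disjoint from $\{x<0,\ y<G_{d,d'}\}$. Separation gives a nonzero $(\lambda,\lambda_0)\ge0$ with $\lambda x+\lambda_0y\ge\lambda_0G_{d,d'}$ on this set. By (10), the set contains a point with $x<0$, so $\lambda_0>0$. Normalizing $\lambda_0=1$ yields
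$$\Phi(g_d;P_d,\lambda U)+\Phi(g_{d'};P_{d'},-\lambda U)\ge G_{d,d'}>\Gamma\sum_eB(g_e). \tag{11}$$

*Step 2: Continuous plans.* For two plans $g,\tilde g$, apply (9) to $\tilde g$, and then use (8) and the Cauchy–Schwarz inequality. This gives
$$\Phi(g;P,f)\le\Phi(\tilde g;P,f)+2\eta\|f\|_\infty+\big(\ln(1/\eta)+\sqrt2\big)\sum_k\|\nu_k-\tilde\nu_k\|_{L^2(P)}.$$
Continuous plans are dense among plans in $L^2(P)$. Indeed, approximate each $g_k$ by a nonnegative continuous function on $\Omega_{k-1}$ and take running minima in $k$. The cost is also continuous in $L^2(P)$.

Choose $\eta$ small and then a close approximation. We obtain continuous plans for which the left side of (11) still exceeds $\Gamma\sum_eB(g_e)$, for every true pair. Scale all plans and multipliers by one constant so that $\sum_eg_{e,1}=1$.

*Step 3: Scores.* For continuous $g,f,\varphi$, consider
$$F(Q,\varphi)=\sum_k\mathbb E_P[\nu_k\varphi_k]+\mathbb E_Q\Big[f-\sum_k\nu_k(e^{\varphi_k}-1)\Big].$$
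It is concave and continuous in $\varphi$. It is affine and weakly continuous in $Q$ on the compact set of all laws on $\Omega$. By (7) and (9), $\inf_Q\sup_\varphi F=\Phi(g;P,f)$. Sion's theorem gives
$$\Phi(g;P,f)=\sup_\varphi\Big\{\sum_k\mathbb E_P[\nu_k\varphi_k]+\min_\Omega\Big[f-\sum_k\nu_k(e^{\varphi_k}-1)\Big]\Big\}.$$

Take near-maximizers for $f=\lambda U$ and $f=-\lambda U$, and let $\beta,\beta'$ be the two minima over $\Omega$. Then (1) holds and every mean score exceeds $\Gamma\sum_eB(g_e)$. This is a certificate with rate above $\Gamma$. Since $\rho(\cdot;\mathbf P)$ is continuous, some $s_j$ also has rate above $\Gamma$. ∎

## Appendix B. Asymptotic optimality of CCS.

**Proof of Theorem 1(b).** If $\mu_d<\mu_{d'}$, Lemma 1 shows that $\exp(W^{d,d'})$ is a nonnegative supermartingale starting at one. It reaches $|\mathcal D|^2/\delta$ with probability at most $\delta/|\mathcal D|^2$. A union bound proves $\delta$-correctness.

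Now let the policy run without stopping. Fix $0<\Gamma<\Gamma'<\Gamma^*$ and a listed certificate $s^*$ with rate above $\Gamma'$. Below, the constants $C,a>0$ do not depend on $t$ or $\delta$.

Each estimated mean score or cost in Step 2 is an average of $\lceil\sqrt t\rceil$ independent terms bounded by $\max(t^{1/8},\bar\kappa)$. Let $\mathcal G_t$ be the event that all these estimates are within $t^{-1/16}$ of their means. Hoeffding's inequality gives
$$\mathbb P(\mathcal G_t^c)\le Ct\,e^{-at^{1/8}}.$$

For large $t$, on $\mathcal G_t$, the certificate $s^*$ is eligible and has an estimated rate of at least $\Gamma'$. So does the chosen certificate. If $B$ is its true mean cost, each of its true mean scores is at least
$$\Gamma'B-(1+\Gamma')t^{-1/16}\ge\Gamma B+\zeta,\qquad\zeta=(\Gamma'-\Gamma)\underline\kappa/2.$$
Its rate is therefore positive, so its answer is the true one.

Fix a true pair. Let $X_t$ be the increment of $W^{d,d'}$ in round $t$, minus $\Gamma$ times the cost of that round. Then $|X_t|\le Ct^{1/8}$. If $\mathcal G_u$ holds for all $u\ge\sqrt t$ and $t$ is large, the conditional means of $X_1,\dots,X_t$ sum to at least
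$$\zeta(t-\sqrt t)-Ct^{5/8}\ge\zeta t/2.$$
Azuma's inequality gives
$$\mathbb P(X_1+\dots+X_t<0)\le\sum_{u\ge\sqrt t}\mathbb P(\mathcal G_u^c)+e^{-at^{3/4}}.$$
The right side decays faster than any power of $t$. Let $N$ be the last round at which such a sum is negative for some true pair, with $N=0$ if there is none. Then $\mathbb EN<\infty$, and $N$ does not depend on $\delta$.

After round $N$, every true pair has $W^{d,d'}$ at least $\Gamma$ times the cumulative cost of the rounds. The rounds played up to stopping therefore cost at most
$$x_\delta=\Gamma^{-1}\ln(|\mathcal D|^2/\delta)+\bar\kappa(N+1).$$
There are at most $x_\delta/\underline\kappa$ of them. Including the pilot replications,
$$T_\delta\le x_\delta+|\mathcal D|\bar\kappa\big(\sqrt{x_\delta/\underline\kappa}+1\big).$$
Divide by $\ln(1/\delta)$ and let $\delta\to0$, both pathwise and in expectation. Then let $\Gamma\uparrow\Gamma^*$ along a sequence and use part (a). ∎

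## Appendix C. The index rule.

**Proof of Proposition 1.** (a) We have $v/g=\int_g^\infty vy^{-2}\,dy$, $\ bg=\int_0^gb\,dy$, and $\mathbb E\sum_kv_k=\operatorname{Var}U$. Hence
$$\mathcal V(g)+B(g)=\int_0^\infty y^{-2}\Big\{\operatorname{Var}U-\mathbb E\sum_k(v_k-y^2b_k)\mathbf 1\{g_k>y\}\Big\}dy. \tag{12}$$

For fixed $y$, the indicators are predictable and nonincreasing in $k$. They describe a stopping rule, possibly one that executes no stage. By backward induction, the expected sum is maximized by executing stage $k$ exactly when $J_j(y^2)>0$ for all $j\le k$.

Each $J_j$ is continuous and nonincreasing in $r$. The condition is therefore equivalent to $\min_{j\le k}\gamma_j>y^2$, that is, to $g_k^*>y$. Also $\gamma_1\le\operatorname{Var}U/\underline\kappa$, so $g^*$ is a plan. It minimizes the integrand of (12) for every $y$ simultaneously.

The minimum is finite, as constant plans show, and so $g^*\ne0$. Optimality against multiples of $g^*$ gives $\mathcal V(g^*)=B(g^*)=\sigma$. For any nonzero plan,
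$$2\sqrt{\mathcal V(g)B(g)}=\inf_{t>0}\{\mathcal V(tg)+B(tg)\}\ge2\sigma.$$
Constant plans give $\sigma\le\sigma^{\rm full}$. The inequalities $\mathcal V(g)\ge\operatorname{Var}U/g_1$ and $B(g)\ge\underline\kappa g_1$ give the remaining bound.

(b) Write $C_\tau=\mathbb E\sum_{k\le\tau}\kappa_k$ and $r_0=\operatorname{Var}U/C_n$. For a stopping time $\tau$, the expected sum in (12) equals $\operatorname{Var}V_\tau-y^2C_\tau$.

If $\operatorname{Var}V_\tau\le r_0C_\tau$ for all $\tau$, it is optimal to execute all stages when $y^2<r_0$ and none otherwise. The constant plan $\sqrt{r_0}$ then minimizes (12), and $\sigma=\sigma^{\rm full}$.

If some $\tau$ violates the inequality, take $g_k=1+t\mathbf 1\{k\le\tau\}$. The derivative of $\mathcal V(g)B(g)$ at $t=0$ is $C_\tau\operatorname{Var}U-C_n\operatorname{Var}V_\tau<0$. Hence $\sigma<\sigma^{\rm full}$. ∎

The next lemma obtains a nearly optimal test and a nearly least favorable law from the same martingale.

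**Lemma 3.** Let $(d,d')$ be a true pair with gap $\Delta=\mu_d-\mu_{d'}$ and positive output variances. Suppose that all entries of both plans are at least $f>0$. Let $\Sigma=\mathcal V(g_d)+\mathcal V(g_{d'})$ and $0<\varepsilon<1$.

(a) If $0\le\lambda\le\varepsilon f$, then $G_{d,d'}\ge\lambda\Delta-\dfrac{\lambda^2\Sigma}{2(1-\varepsilon)}$.

(b) If $\Delta/\Sigma\le\varepsilon f$, then $G_{d,d'}\le\dfrac{\Delta^2}{2(1-\varepsilon)\Sigma}$.

*Proof.* For either design, choose versions of $V_k$ with values in $[0,1]$ everywhere, with $V_0=\mu(P)$ and $V_n=U$. Define the $P$-martingale
$$M_k=\sum_{j\le k}\frac{V_j-V_{j-1}}{g_j}=\sum_{j\le k}\Big(\frac1{g_j}-\frac1{g_{j-1}}\Big)(V_k-V_{j-1}),$$
where $1/g_0=0$. The second form shows that $|M_k|\le1/f$.

Summation by parts and orthogonality of martingale increments give
$$\sum_k\nu_kM_k=U-\mu(P)\ \text{ on }\Omega,\qquad
\mathbb E_P\sum_k\nu_kM_k^2=\mathbb E_P[M_nU]=\mathcal V(g). \tag{13}$$
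We also use $|\ln(1+x)-x|\le x^2/(2(1-\varepsilon))$ for $|x|\le\varepsilon$.

(a) Insert $\varphi_k=\ln(1\pm\lambda M_k)$ into (7). By (13), every admissible $Q$ satisfies
$$I(g;P,Q)\ge\pm\lambda\{\mu(P)-\mu(Q)\}-\frac{\lambda^2\mathcal V(g)}{2(1-\varepsilon)}.$$
Use the plus sign for $d$ and the minus sign for $d'$, and add.

(b) For $0\le\lambda\le\varepsilon f$, the law $dQ=(1\mp\lambda M_n)\,dP$ is admissible and has $L_k=1/(1\mp\lambda M_k)$. By (13),
$$\mu(Q)=\mu(P)\mp\lambda\mathcal V(g),\qquad I(g;P,Q)\le\frac{\lambda^2\mathcal V(g)}{2(1-\varepsilon)}.$$
Use the upper sign for $d$ and the lower sign for $d'$. The pair is strictly reversed when $\lambda>\Delta/\Sigma$. Apply the bound with such a $\lambda$ and a slightly larger $\varepsilon$, and pass to the limit. ∎

**Proof of Theorem 2.** Set $f_d(w)=\sqrt{2\Gamma^Nw}/(\varepsilon\sigma_d)$. The Cauchy–Schwarz inequality and the definition of $\varepsilon$ give
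$$\bar\kappa\sum_df_d(w_d)\le\varepsilon\Big(\sum_dw_d\Big)^{1/2}. \tag{14}$$

*Step 1: Lower bound.* Let $w$ solve (4). All its entries are positive. The plans
$$g_d=(1-\varepsilon)\frac{w_d}{\sigma_d}g_d^*+f_d(w_d)$$
have total cost at most one, by Proposition 1 and (14).

For a true pair, let $\Sigma_0=\sigma_d^2/w_d+\sigma_{d'}^2/w_{d'}$. Then $\Sigma\le\Sigma_0/(1-\varepsilon)$ and $\Delta\ge\sqrt{2\Gamma^N\Sigma_0}$. The number
$$\lambda=(1-\varepsilon)^2\sqrt{2\Gamma^N/\Sigma_0}$$
is at most $\varepsilon\min\{f_d(w_d),f_{d'}(w_{d'})\}$. Lemma 3(a) gives
$$G_{d,d'}\ge2(1-\varepsilon)^2\Gamma^N-(1-\varepsilon)^2\Gamma^N=(1-\varepsilon)^2\Gamma^N.$$

*Step 2: Upper bound.* Take any plans with total cost at most $1-\varepsilon$. Let $w_d$ be the positive solution of
$$w_d=B(g_d)+\bar\kappa f_d(w_d).$$
By (14), the sum $x=\sum_dw_d$ satisfies $x\le1-\varepsilon+\varepsilon\sqrt x$, so $x\le1$.

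Add the constant $f_d(w_d)$ to each plan $g_d$. This cannot reduce any $G_{d,d'}$. The new plan costs at most $w_d$, so $\mathcal V(g_d)\ge\sigma_d^2/w_d$ by Proposition 1.

By (4), some true pair now has $\Delta^2/(2\Sigma)\le\Gamma^N$. For both of its designs $e$,
$$\Delta/\Sigma\le\sqrt{2\Gamma^N/\Sigma}\le\varepsilon f_e(w_e).$$
Lemma 3(b) gives $G_{d,d'}\le\Gamma^N/(1-\varepsilon)$. By homogeneity, $(1-\varepsilon)\Gamma^*\le\Gamma^N/(1-\varepsilon)$.

*Step 3: Constant plans.* Every nonzero constant plan has $\mathcal VB=(\sigma^{\rm full})^2$, and adding a constant keeps a plan constant. Both steps therefore apply to $\Gamma^{\rm full}$, with $g^*$ replaced by the constant plan for which $\mathcal V=B$. ∎

## Appendix D. Life tests and the recursion.

**Proof of (6).** The expected conditional variance of $Y$ given $\min(Y,t)$ is
$$\int_t^12(u-t)S(u)\,du-\frac{R(t)^2}{S(t)}.$$
It tends to zero as $t\to1$, and its derivative is $-R^2h/S$ almost everywhere. Thus $\mathbb Ev_k=\int_{t_{k-1}}^{t_k}R^2h/S$. Both $v_k$ and $\kappa_k$ vanish for units that have already failed, so only the value of $g_k$ for surviving units matters. The expected bench time in stage $k$ is $\int_{t_{k-1}}^{t_k}S$. ∎

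**Proof of Theorem 3.** (a) Write $\mu=R(0)$ and substitute $x=1-R(t)/\mu$ in (6). Then
$$\mathcal V(g)=\mu^3\int_0^1(1-x)^2\,\frac h{S^2}\,\frac1g\,dx,\qquad B(g)=\underline\kappa g_1+\mu\int_0^1g\,dx.$$
The functions $h/S^2$ and $1/g$ are nondecreasing in $x$. Apply Chebyshev's association inequality under the probability density $3(1-x)^2$. Since $\mathcal V(1)=\operatorname{Var}Y$, it gives
$$\mathcal V(g)\ge\operatorname{Var}Y\int_0^1\frac{3(1-x)^2}g\,dx.$$
By the Cauchy–Schwarz inequality, this integral times $\int_0^1g\,dx$ is at least $3/4$. Also $g_1\mathcal V(g)\ge\operatorname{Var}Y$. Taking $g=g^*$ yields
$$\sigma^2\ge\operatorname{Var}Y\,\big(\underline\kappa+\tfrac34\mu\big)\ge\tfrac34(\sigma^{\rm full})^2.$$
Replacing every $\sigma_d$ by $\sigma_d^{\rm full}$ therefore multiplies $\Gamma^N$ by at least $3/4$, and it does not increase $\varepsilon$. Apply Theorem 2 to both rates.

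(b) Take the Weibull failure rate $h(t)=a\xi t^{\xi-1}$, and let $u(t)=(1-t)t^{(\xi-1)/2}$. For a fixed positive nonincreasing step function $g$, equation (6) gives
$$\lim_{a,\underline\kappa\to0}\frac{(\sigma^{\rm full})^2}{\mathcal V(g)B(g)}=\frac{\int_0^1u^2}{\int_0^1u^2/g\ \cdot\int_0^1g}.$$
The function $u$ is nonincreasing and square integrable. Truncate it to $[1/j,j]$ and approximate the result uniformly by step functions. By dominated convergence, the right side can be made arbitrarily close to
$$\frac{\int_0^1u^2}{\big(\int_0^1u\big)^2}=\frac{2}{\xi(\xi+1)(\xi+2)}\cdot\frac{(\xi+1)^2(\xi+3)^2}{16}=\frac{(\xi+1)(\xi+3)^2}{8\xi(\xi+2)}.$$

Fix $g$, its checkpoints, $a$ and $\underline\kappa$ so that $(\sigma^{\rm full})^2/(\mathcal V(g)B(g))$ exceeds some $A'>A$. Give the second design the parameter $a'>a$, and let $a'\downarrow a$. By continuity in (6), both designs eventually satisfy $(\sigma_d^{\rm full}/\sigma_d)^2>A'$. The gap tends to zero and the variances stay bounded below, so $\varepsilon\to0$. Theorem 2 completes the proof. ∎

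**Proof of Proposition 2.** If $\Gamma^*>r$, then (11) holds with $\Gamma=r$. Its multiplier is positive, because $\Phi(g;P,0)=0$. Dividing the plans by $\lambda$ gives $H_r(P_1,U)+H_r(P_2,-U)>0$. The converse follows from
$$G_{1,2}(g_1,g_2)\ge\Phi(g_1;P_1,U)+\Phi(g_2;P_2,-U),$$
where $g_1,g_2$ here denote the plans of the two designs.

For the recursion, we show by induction that
$$\phi_x(y)=\sup_g\inf_Q\{\mathbb E_Qf+I(g;P_x,Q)-rB(g;P_x)\}.$$
Here $P_x$ is the conditional law below node $x$, and $g$ ranges over plans for that subtree whose first weight is at most $y$. The claim is immediate at a leaf.

Fix the first weight $z\le y$. Split $g$ into plans $g^i$ below the children, with first weights at most $z$. Split $Q$ into its first step $q$ and conditional laws $Q_i$. By the chain rule, the objective equals
$$z[\mathrm{KL}(p\Vert q)-rb_x]+\sum_i\Big\{q_i\mathbb E_{Q_i}f+p_i\big[I(g^i;P_i,Q_i)-rB(g^i;P_i)\big]\Big\}.$$

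Minimize over the $Q_i$. The result is concave and upper semicontinuous in $(g^i)$, which ranges over a compact convex set. It is convex in $q$, because the objective is convex in $Q$ and $q$ is a linear image of $Q$. Being finite, it is also continuous in $q$ on the open simplex.

Sion's theorem exchanges the supremum over $(g^i)$ with the infimum over $q$. After rescaling $g^i$ by $p_i/q_i$, the induction hypothesis turns the $i$th term into $q_i\phi_i(zp_i/q_i)$. Taking the supremum over $z$ completes the induction. ∎
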